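# Identification of Switched Linear Systems: Exact Persistence of Excitation with a Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when noise-free data determine the parameters and the switching sequence of a switched linear system with $S$ subsystems of dimension $n$. Mu, Chen, Cheng and Bai gave a sufficient condition that requires $((n-1)S^2+(n+1)S)/2$ samples and covers all parameters that the regressors distinguish. We give a weaker condition with the same guarantee, and prove that it is also necessary for almost every set of regressors. For such regressors, $2n$ samples per subsystem suffice under arbitrary switching, and the exact minimum total is the smaller of $n(2S-1)$ and the earlier count. No regressors in general position can save more than $n-1$ further samples. For finite impulse response regressors formed from almost any scalar input, $8n/3$ samples per subsystem suffice.

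***Keywords—*** Switched linear systems, Persistence of excitation, Sample complexity, Spanning trees.

## 1 Introduction

A switched linear (SL) system produces each output with one of finitely many linear subsystems. When the active subsystem is not observed, exciting every subsystem separately does not ensure identifiability, because the samples may be regrouped and explained by other parameters. The known conditions of persistence of excitation (PE) prevent this with a number of samples at least quadratic in the number of subsystems. This paper shows that a linear number is enough and determines it.

### 1.1 Problem Statement

Write $[m]=\{1,\dots,m\}$ and consider the noise-free SL system
$$
y_k=x_k^T\theta^*_{\zeta_k^*},\qquad k\in[N],\tag{1}
$$
with nonzero regressors $x_k\in\mathbb R^n$, parameters $\theta_1^*,\dots,\theta_S^*\in\mathbb R^n$ and switching sequence $\zeta_k^*\in[S]$. Throughout, $n,S\ge2$. The regressors and the switching sequence together are called the *design*.

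Put $\mathscr C_s=\{k:\zeta_k^*=s\}$ and $N_s=|\mathscr C_s|$. For $A\subseteq[S]$, put $\mathscr C_A=\bigcup_{s\in A}\mathscr C_s$ and $N_A=|\mathscr C_A|$. The regressors are in *general position* if any $n$ of them are linearly independent. "Almost every" means outside the zero set of a nonzero polynomial.

A *fit* consists of vectors $\theta_1,\dots,\theta_S$ and labels $\zeta_k\in[S]$ with $y_k=x_k^T\theta_{\zeta_k}$ for all $k$. The problem is to decide which designs make the fit unique up to relabeling.

### 1.2 Existing PE conditions

The earlier conditions fall into three groups.

1) *Algebraic condition.* Vidal [2] imposes a rank condition on a polynomial lifting of the data. It requires $\binom{n+S}{n}-1$ samples.

2) *Genericity condition.* Bako [3, 4] asks for $S\nu$ samples from each subsystem, where $\nu\ge n$ is the least number such that any $\nu$ regressors span $\mathbb R^n$. This requires $nS^2$ samples. Hennig [5] uses a related hyperplane covering condition for clusterwise regression.

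3) *Partition condition.* Mu, Chen, Cheng and Bai [1] identify the subsystems one at a time. They require an ordering $p_1,\dots,p_S$ of $[S]$ such that every partition of $\mathscr C_{p_s}$ into $S-s+1$ possibly empty parts has a part whose regressors span $\mathbb R^n$. This needs
$$
Q(S)=\sum_{t=1}^S\big((n-1)t+1\big)=\frac{(n-1)S^2+(n+1)S}{2}
$$
samples. They suggest that the condition is close to necessary. It is the best earlier result known to us for the guarantee studied here.

Recovery theorems for mixed linear regression, such as [6], fix the parameters before drawing random data. In [1] and here, a single design must work for all parameters that its regressors distinguish. The thresholds $2n-1$ in real phase retrieval [7] and $2n$ in unlabeled sensing [8] are uniform in a similar sense.

### 1.3 Contributions

Our condition lets several subsystems jointly exclude a false fit. The results are as follows.

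1) The new condition is sufficient and strictly weaker than the partition condition (Theorem 1).

2) For almost every set of regressors it is necessary and sufficient, and it reduces to explicit inequalities in $N_1,\dots,N_S$ (Theorem 2).

3) The minimum number of samples for these regressors is $\min\{n(2S-1),Q(S)\}$. Every design in general position needs at least $2n(S-1)+1$ (Theorem 3).

4) Finite impulse response (FIR) regressors need at most $\lfloor4n/3\rfloor(2S-1)$ samples for almost every input (Theorem 4).

Several tools come from rigidity theory. The determinant argument in Lemma 3 is the classical one for frames [11]. It was used for list decoding in [14], and Definition 2 is akin to the higher-order MDS property [15]. Lemma 4 is a special case of the theory of parallel redrawings [12], and its planar case goes back to [13]. We include proofs of both lemmas.

Section 2 develops the condition and the sample counts. Section 3 treats FIR regressors, and Section 4 concludes.

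## 2 Persistence of Excitation

Call the parameters *admissible* if
$$
x_k^T(\theta_i^*-\theta_j^*)\neq0\qquad\text{for all }k\text{ and all }i\ne j.
$$
This is the content of items 1) and 2) of Assumption 1 in [1].

**Definition 1.** A design is *PE* for given parameters if every fit is a relabeling of the true one. It is *uniformly PE* if it is PE for all admissible parameters.

In these terms, Theorem 1 of [1] says that the partition condition implies uniform PE.

### 2.1 A New PE Condition

**Definition 2.** Let $q$ be a positive integer. The regressors are *$q$-generic* if, for $2\le v\le2S$ and all distinct $z_1,\dots,z_v\in\mathbb R^n$,
$$
\#\{k:\ x_k^T(z_i-z_j)=0\text{ for some }i\ne j\}<q(v-1).
$$

The case $v=2$ says that Bako's index $\nu$ is at most $q$. Any regressors are $(N+1)$-generic, and we shall see that almost all are $n$-generic.

**Assumption 1.** The regressors are $q$-generic, and every nonempty $T\subseteq[S]$ satisfies at least one of the following.

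a) For some $s\in T$, every partition of $\mathscr C_s$ into $|T|$ possibly empty parts has a part whose regressors span $\mathbb R^n$.

b) For some nonempty $A\subseteq T$, we have $N_A\ge q(|A|+|T|-1)$.

We first describe how uniqueness can fail.

**Lemma 1.** *For admissible parameters, the design fails to be PE if and only if there are a set $T\subseteq[S]$ of size $t\ge1$, distinct vectors $\beta_1,\dots,\beta_t\notin\{\theta_s^*:s\in T\}$, and labels $\eta_k\in[t]$ such that*
$$
x_k^T(\theta^*_{\zeta_k^*}-\beta_{\eta_k})=0,\qquad k\in\mathscr C_T.\tag{2}
$$

*Proof:* If (2) holds, the $\beta_j$ together with the $\theta_s^*$, $s\notin T$, give a fit that omits a true vector.

Conversely, take a fit that is not a relabeling of the true one, and let $T$ index the true vectors that it omits. If $T$ were empty, the fit would consist of the true vectors, and admissibility would force the true labels. So $t=|T|\ge1$.

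At most $t$ vectors of the fit are not true vectors. By admissibility, no sample in $\mathscr C_T$ is fitted by a $\theta_s^*$ with $s\notin T$, so these samples all use vectors that are not true. Remove repetitions among those vectors and add arbitrary new ones until there are $t$. ∎

**Theorem 1.** *Under Assumption 1 the design is uniformly PE. In particular, this holds for $q$-generic regressors if one subsystem has at least $q$ samples and every other has at least $2q$.*

*Proof:* Otherwise take $T$, $\beta$ and $\eta$ from Lemma 1. For each $s\in T$, the labels $\eta_k$ split $\mathscr C_s$ into $t$ parts. The regressors in part $j$ are orthogonal to $\theta_s^*-\beta_j\neq0$, so a) fails.

For nonempty $A\subseteq T$, apply Definition 2 to the $|A|+t$ distinct vectors $\theta_s^*$ $(s\in A)$ and $\beta_1,\dots,\beta_t$. By (2), $N_A<q(|A|+t-1)$, so b) fails too. This is a contradiction.

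The counts in the last statement satisfy b) with $A=T$. ∎

The partition condition of [1] implies a) for every $T$. Indeed, if $p_s$ is the first member of $T$ in the ordering, then $|T|\le S-s+1$. Hence Theorem 1 contains Theorem 1 of [1], and the gain comes from b).

To use b) we need a small $q$. A *$q$-packing* is a multigraph on $v$ vertices, $2\le v\le2S$, that is a union of $q$ edge-disjoint spanning trees and whose edges carry distinct indices $k\in[N]$. Let $i_k,j_k$ be the ends of edge $k$. The packing is *rigid* if the equations
$$
x_k^T(z_{i_k}-z_{j_k})=0\quad\text{for all edges }k\tag{3}
$$
force $z_1=\dots=z_v$.

**Lemma 2.** *If every $q$-packing is rigid, the regressors are $q$-generic.*

*Proof:* We use the Tutte–Nash-Williams theorem [9, 10]: a multigraph has $q$ edge-disjoint spanning trees if and only if every partition of its vertices into $r$ parts has at least $q(r-1)$ crossing edges.

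Suppose distinct $z_1,\dots,z_v$ violate Definition 2. For each counted $k$, join one pair $i\ne j$ with $x_k^T(z_i-z_j)=0$. Choose a minimal vertex set $V$ with $|V|\ge2$ that induces at least $q(|V|-1)$ edges. Every nonempty proper subset $P$ of $V$ induces at most $q(|P|-1)$ edges. Hence a partition of $V$ into $r\ge2$ parts has at least $q(r-1)$ crossing edges. Thus $V$ carries a $q$-packing, and the $z_i$ show that it is not rigid. ∎

**Lemma 3.** *Almost every set of regressors is $n$-generic.*

*Proof:* For an $n$-packing, set $z_v=0$. Then (3) is a square system of size $n(v-1)$. If every edge of the $c$-th tree has the $c$-th coordinate vector as its regressor, the only solution is zero. So the determinant is a nonzero polynomial in the regressors. There are finitely many packings, and Lemma 2 applies. ∎

Two comments widen the scope of Lemma 3.

- Each determinant is linear in every regressor that occurs in it. Substituting the regressors one at a time shows that they are almost surely $n$-generic whenever the law of each $x_k$, given the earlier ones, assigns probability zero to every hyperplane through the origin. This includes affine regressors $(1,\varphi_k^T)^T$ with independent $\varphi_k$ having densities.

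- An explicit choice is $x_k=(1,\tau_k,\dots,\tau_k^{n-1})^T$ with $\tau_k=2^{n^k}$. The coefficients of each determinant lie in $\{0,\pm1\}$, because oriented incidence matrices are totally unimodular. Its monomials evaluate to distinct powers of $2$, so they cannot cancel.

### 2.2 Necessity of the New Condition

Call distinct points in $\mathbb R^n$ *well placed* if different pairs have nonparallel differences, no four points are coplanar when $n\ge3$, and no six lie on a conic when $n=2$. Almost every finite tuple is well placed.

**Lemma 4.** *Let $1\le a\le t$, and let $\theta_1,\dots,\theta_a,\beta_1,\dots,\beta_t$ be well placed. The linear functionals*
$$
(\theta',\beta')\mapsto x^T(\theta_i'-\beta_j'),\qquad i\in[a],\ j\in[t],\ x\perp\theta_i-\beta_j,\tag{4}
$$
*span a space of dimension at least*
$$
\rho(a,t)=\min\{(n-1)at,\ n(a+t-1)-1\}.
$$

*Proof:* The dimension is $n(a+t)-\dim K$, where $K$ consists of the tuples with
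$$
\theta_i'-\beta_j'=c_{ij}(\theta_i-\beta_j)\quad\text{for some scalars }c_{ij}.\tag{5}
$$

*Case $a=1$.* Here $\dim K=n+t$, so the dimension is $(n-1)t$.

*Case $n\ge3$, $a\ge2$.* The alternating sum of (5) over two values of $i$ and two values of $j$ is an affine relation among four affinely independent points. So the four scalars involved are equal. Hence all $c_{ij}$ agree, and $\dim K=n+1$.

*Case $n=2$, $a=2$.* Each $\beta_j'$ is determined by $\theta_1'$ and $\theta_2'$. So $\dim K\le4$, and the dimension is at least $2t$.

*Case $n=2$, $a\ge3$.* Given an element of $K$, let $g(z)=Gz+g_0$ be the affine map with $g(\theta_i)=\theta_i'$ for $i\le3$. Put $f(z)=\det(z,g(z))$. Writing $\beta_j=\sum_{i\le3}\lambda_i\theta_i$ with $\sum\lambda_i=1$, we get
$$
0=\sum_{i\le3}\lambda_i\det\big(\theta_i-\beta_j,\ g(\theta_i)-\beta_j'\big)=\sum_{i\le3}\lambda_if(\theta_i)-f(\beta_j).
$$
Thus $f$ agrees with an affine function at six points not on a conic. Its quadratic part $\det(z,Gz)$ therefore vanishes, so $G$ is a scalar matrix.

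The tuple $(g(\theta_i),g(\beta_j))$ then belongs to $K$. After subtracting it we have $\theta_1'=\theta_2'=0$. By (5), all $\beta_j'$ vanish, and then so do all $\theta_i'$. Hence $\dim K=3=n+1$. ∎

**Theorem 2.** *For almost every $(x_1,\dots,x_N)$ and every switching sequence, the following are equivalent.*

1) *The design is uniformly PE.*

2) *Assumption 1 holds with $q=n$.*

3) *With the subsystems numbered so that $N_1\le\dots\le N_S$, every $t\in[S]$ satisfies*
$$
N_t\ge(n-1)t+1\qquad\text{or}\qquad\sum_{s=t-a+1}^{t}N_s\ge n(a+t-1)\ \text{ for some }a\in[t].\tag{6}
$$

*Proof:* We may assume that the regressors are $n$-generic and in general position. Then a) says that $N_s>(n-1)|T|$ for some $s\in T$. Among sets of size $t$, the set $T=[t]$ has the smallest counts, and among its subsets of size $a$, the last $a$ indices have the largest sum. So 2) and 3) are equivalent. They imply 1) by Theorem 1.

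Now fix a switching sequence for which (6) fails at $t$, and let $T=[t]$. Then
$$
N_A\le\rho(|A|,t)\quad\text{for all nonempty }A\subseteq T.\tag{7}
$$
There are finitely many switching sequences, so it suffices to show that this one is not uniformly PE for almost every set of regressors.

*Step 1: one ambiguous design with independent equations.* Fix a well-placed tuple $p^0=(\theta_1,\dots,\theta_S,\beta_1,\dots,\beta_t)$. For $k\in\mathscr C_T$, let $R_k$ be the set of functionals (4) with $i=\zeta_k^*$.

Rado's theorem [16] states that linearly independent representatives can be chosen from finitely many sets of vectors if the union of any $l$ of the sets spans dimension at least $l$. If $J\subseteq\mathscr C_T$ meets exactly the subsystems in $A$, then $|J|\le N_A$. So (7) and Lemma 4 verify Rado's hypothesis.

We obtain labels $\eta_k$ and vectors $x_k^0\perp\theta_{\zeta_k^*}-\beta_{\eta_k}$ whose functionals are independent. Each of these orthogonal hyperplanes differs from all $(\theta_i-\theta_j)^\perp$. Perturb each $x_k^0$ slightly within its hyperplane so that it avoids all $(\theta_i-\theta_j)^\perp$. This preserves independence. For $k\notin\mathscr C_T$, choose any $x_k^0$ that avoids them as well.

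*Step 2: passage to almost every design.* For $X=(x_1,\dots,x_N)$, let $M=M(X)$ be the matrix of equations (2), with these labels, acting on tuples of $S+t$ vectors. The matrix $M(X^0)$ has full row rank and annihilates $p^0$. Define
$$
p(X)=p^0-M^T(MM^T)^{-1}Mp^0,
$$
with $p(X)=p^0$ if $M$ has no rows. This is a rational function satisfying $M(X)p(X)=0$ and $p(X^0)=p^0$.

Consider $\det(MM^T)$, the squared distances between the points of $p(X)$, and the products $x_k^T(\theta_i(X)-\theta_j(X))$ for $i\ne j$. These finitely many rational functions are nonzero at $X^0$, hence at almost every $X$. For such $X$, the parameters $\theta_s(X)$ are admissible, and Lemma 1 shows that the design is not PE for them. ∎

**Example 1.** Let $n=4$ and $S=2$, with six samples from each subsystem. Each subsystem splits into two triples, so the partition condition fails. However, (6) holds, since $6\ge4$ and $6+6\ge12$. Almost every such design is uniformly PE. Thus the partition condition is not necessary even for two subsystems.

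### 2.3 In Comparison with Existing PE Conditions

**Theorem 3.**

1) *For almost every $(x_1,\dots,x_N)$, some switching sequence makes the design uniformly PE if and only if*
$$
N\ge N_{\min}(S):=\min\{n(2S-1),\ Q(S)\}.
$$

2) *Every uniformly PE design with regressors in general position has $N\ge2n(S-1)+1$.*

*Proof:* 1) The counts $(n,2n,\dots,2n)$ satisfy (6), and so do the counts $N_t=(n-1)t+1$. Increasing $N_S$ preserves (6). This proves sufficiency.

We show by induction on $S$ that (6) implies $N\ge N_{\min}(S)$. The case $t=1$ gives $N_s\ge n$ for all $s$, which also settles $S=1$. If the second alternative holds at $t=S$, then
$$
N\ge n(a+S-1)+n(S-a)=n(2S-1).
$$
Otherwise the induction hypothesis gives $N\ge N_{\min}(S-1)+(n-1)S+1$. If $N_{\min}(S-1)=Q(S-1)$, this bound equals $Q(S)$. If not, then $Q(S-1)>n+2n(S-2)$, so some term $(n-1)t+1$ with $t<S$ exceeds $2n$. Hence $(n-1)S+1>2n$, and $N>n(2S-3)+2n=n(2S-1)$.

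2) Uniform PE clearly requires $N_s\ge n$ for all $s$. Suppose that $N\le2n(S-1)$. In each $\mathscr C_s$, choose an index $k_s$ and a set $P_s$ of $n-1$ other indices. Define $w_s$ by $x_{k_s}^Tw_s=1$ and $x_k^Tw_s=0$ for $k\in P_s$. General position gives $x_k^Tw_s\ne0$ for all $k\notin P_s$.

For $w\in\mathbb R^n$, put $\theta_s^*=(x_{k_s}^Tw)w_s$. Then
$$
x_k^T(\theta_i^*-\theta_j^*)=\big[(x_k^Tw_i)x_{k_i}-(x_k^Tw_j)x_{k_j}\big]^Tw.
$$
For $i\ne j$ the bracket is nonzero, because $x_{k_i},x_{k_j}$ are independent and $P_i\cap P_j=\emptyset$. We can therefore choose $w$ so that the parameters are admissible.

The vector $0$ fits all samples in $\bigcup_sP_s$, and $w$ fits all samples $k_s$. The remaining $N-nS\le n(S-2)$ samples split into $S-2$ groups of size at most $n$, each of which is fitted by one vector. This fit gives $k_1$ and $k_2$ the same label, contradicting PE. ∎

We compare these results with the earlier conditions.

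1) Since
$$
Q(S)-n(2S-1)=\tfrac12(S-1)\big((n-1)S-2n\big),
$$
our count is strictly smaller exactly when $(n-1)(S-2)>2$. For large $n$ and $S$, it is smaller by a factor of about $S/4$. Table 1 gives examples.

2) The exceptional set of regressors depends on neither the parameters nor the switching sequence. The switching may therefore depend on the regressors, as it does in piecewise linear models.

3) The count in [1] assumes only general position within each subsystem. Ours uses $n$-genericity, which is stronger. The next proposition shows that some strengthening is unavoidable.

**Proposition 1.** *For every switching sequence with $N<Q(S)$, there are regressors in general position for which the design is not uniformly PE.*

*Proof:* After sorting the counts, $N_t\le(n-1)t$ for some $t$. Choose well-placed $\theta_1^*,\dots,\theta_S^*,\beta_1,\dots,\beta_t$. Split each $\mathscr C_s$, $s\le t$, into $t$ groups of size at most $n-1$, and assign group $j$ the hyperplane $H_{sj}=(\theta_s^*-\beta_j)^\perp$.

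Choose these regressors one at a time in their assigned hyperplanes. Avoid the other $H_{s'j'}$, all $(\theta_i^*-\theta_{i'}^*)^\perp$, and all spans of at most $n-1$ earlier regressors. This is possible because $H_{sj}$ contains at most $n-2$ earlier regressors, so it lies in none of these subspaces. Choose the remaining regressors generically. The result is in general position, the parameters are admissible, and Lemma 1 applies with $T=[t]$. ∎

| $(n,S)$ | Bako [3] | Mu et al. [1] | Theorem 3, part 1) | FIR, Theorem 4 | Lower bound $2n(S-1)+1$ |
|---|---|---|---|---|---|
| $(3,7)$ | 147 | 63 | 39 | 52 | 37 |
| $(5,7)$ | 245 | 119 | 65 | 78 | 61 |
| $(10,10)$ | 1000 | 505 | 190 | 247 | 181 |
| $(10,50)$ | 25000 | 11525 | 990 | 1287 | 981 |

*Table 1. Total numbers of samples.*

## 3 Finite Impulse Response Regressors

After shifting time and reordering coordinates, the regressors of a switched FIR system are
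$$
x_k=(u_k,u_{k+1},\dots,u_{k+n-1})^T.\tag{8}
$$
They depend on only $N+n-1$ scalars, and each one lies in a hyperplane determined by its predecessor when $n\ge3$. Lemma 3 and the comments after it do not cover them.

The proof below differentiates a solution of (3) with respect to the input, in the spirit of perturbation arguments for spaces of matrices [17]. Since one input value occurs in several regressors, the resulting terms can cancel. We exclude this by using time shifts of the solution.

**Theorem 4.** *Let $q=\min\{\lfloor4n/3\rfloor,\ n+2S-2\}$. For almost every input, the regressors (8) are $q$-generic. For such an input, the design is uniformly PE under every switching sequence in which one subsystem has at least $q$ samples and every other has at least $2q$.*

*Proof:* Put $g=\min\{\lfloor n/3\rfloor+1,\ 2S-1\}$, so that $q=n+g-1$. Treat the $u_j$, $j\in\mathbb Z$, as indeterminates. Let $F=\mathbb Q(u_j:j\in\mathbb Z)$, and let $\sigma$ be the automorphism of $F$ given by $u_j\mapsto u_{j+1}$. Its fixed field is $\mathbb Q$, because $\sigma$ changes the largest index on which a nonconstant rational function depends. We number coordinates from $0$.

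It suffices to prove that every $q$-packing is rigid over $F$. Then system (3) with $z_v=0$ has full column rank, so one of its maximal minors is a nonzero polynomial in the input. Lemma 2 and Theorem 1 then give the result. Suppose that some $q$-packing is not rigid over $F$.

*Step 1: a homogeneous solution.* Take a nonzero solution with $z_v=0$ and clear denominators. Give $u_j$ weight $j$. For any integer $h$, keeping only the part of weight $h-c$ in each coordinate $z_{i,c}$ gives another solution, since this extracts the part of weight $k+h$ from equation $k$. Choose $h$ so that this solution is nonzero, and call it $z$.

Merge vertices with equal $z_i$. This leaves $m+1$ vertices, where $1\le m\le2S-1$, and we number them so that $z_{m+1}=0$. The image of each of the $q$ trees is connected, so it contains a spanning tree. Keep only these $q$ trees. Their edge set $E$ has size $qm$, and
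$$
d_k:=z_{i_k}-z_{j_k}\ne0,\qquad\sum_{c=0}^{n-1}u_{k+c}\,d_{k,c}=0\qquad(k\in E).\tag{9}
$$
Set $d_{k,c}=0$ for $c\notin\{0,\dots,n-1\}$. Let $l_k$ and $r_k$ be the first and last indices of nonzero coordinates of $d_k$, and put
$$
\Delta_-=\sum_{k\in E}l_k,\qquad\Delta_+=\sum_{k\in E}(n-1-r_k).
$$
We assume $\Delta_+\le\Delta_-$. In the other case, exchange the roles of $\Delta_\pm$, group by $k+l_k$ in Step 2, and use the minimum of $k+l_k$ and the entries $d_{k,l_k}$ in Steps 4 and 5.

*Step 2: discarding edges.* Group the edges by the value of $k+r_k$. Within a group the $r_k$ are distinct. Form $E'$ by keeping $\min\{\gamma,g\}$ edges from each group of size $\gamma$. We claim that
$$
|E'|\ge qm-2\Delta_+/q.\tag{10}
$$
The $d_k$ of one group are linearly independent and lie in the span of $z_1,\dots,z_m$. So $\gamma\le2S-1$, and nothing is discarded if $g=2S-1$.

Otherwise $3g\ge n+1$, which means $q\le2(2g-1)$. A group of size $\gamma$ contributes at least $\gamma(\gamma-1)/2$ to $\Delta_+$, and
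$$
\frac{\gamma(\gamma-1)}2-(2g-1)(\gamma-g)=\frac{(\gamma-2g)(\gamma-2g+1)}2\ge0.
$$
Hence at most $\Delta_+/(2g-1)\le2\Delta_+/q$ edges are discarded. This proves (10).

*Step 3: a relation among longer regressors.* By averaging, one of the $q$ trees, say $\mathcal T$, satisfies
$$
\sum_{k\in\mathcal T}(l_k+n-1-r_k)\ge(\Delta_-+\Delta_+)/q\ge2\Delta_+/q.
$$
Let $W$ be the space of tuples $w_1,\dots,w_{m+1}\in F^q$ such that $w_{m+1}=0$ and, for each $k\in\mathcal T$, the difference $w_{i_k}-w_{j_k}$ is supported on $\{l_k,\dots,r_k+g-1\}$. Differences along a spanning tree determine the tuple and can be chosen freely. Therefore
$$
\dim W=\sum_{k\in\mathcal T}(r_k-l_k+g)\le qm-2\Delta_+/q\le|E'|.
$$
For $k\in E'$, define a functional on $W$ by
$$
L_k(w)=\sum_{c=0}^{q-1}u_{k+c}\,(w_{i_k,c}-w_{j_k,c}).
$$
All of them vanish at the nonzero element of $W$ obtained by padding $z$ with zeros. They thus span a space of dimension less than $|E'|$. So there are $\omega_k\in F$, not all zero, with
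$$
\sum_{k\in E'}\omega_kL_k=0\quad\text{on }W.\tag{11}
$$

*Step 4: differentiating and shifting.* Let
$$
\tau=\max\{k+r_k:\omega_k\ne0\},\qquad J=\{k:\omega_k\ne0,\ k+r_k=\tau\}.
$$
By the construction of $E'$, we have $1\le|J|\le g$. For $0\le a<g$, define
$$
w^{(a)}_{i,c+a}=\sigma^a\Big(\frac{\partial z_{i,c}}{\partial u_\tau}\Big),\qquad0\le c<n,
$$
with all other coordinates zero. The difference of $w^{(a)}$ along edge $k$ is supported on $\{l_k+a,\dots,r_k+a\}$, so $w^{(a)}\in W$.

Differentiating (9) with respect to $u_\tau$ and then applying $\sigma^a$ gives
$$
L_k(w^{(a)})=-\sigma^a(d_{k,\tau-k}).
$$
If $\omega_k\ne0$ and $k\notin J$, then $\tau-k>r_k$, so this term vanishes. Hence (11) yields
$$
\sum_{k\in J}\omega_k\,\sigma^a(d_{k,r_k})=0,\qquad0\le a<g.\tag{12}
$$

*Step 5: the contradiction.* We finish with the classical Casoratian argument. Put $\ell=(d_{k,r_k})_{k\in J}\ne0$. By (12), the $g$ vectors $\ell,\sigma\ell,\dots,\sigma^{g-1}\ell$ lie in a subspace of dimension $|J|-1<g$. Take the first one that lies in the span $V$ of its predecessors. Then $V$ is a proper subspace of $F^J$ with $\ell\in V$ and $\sigma V\subseteq V$.

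If $b$ belongs to the reduced echelon basis of $V$, then $\sigma b-b$ lies in $V$ and vanishes at every pivot. So $\sigma b=b$, and $V$ has a basis with entries in $\mathbb Q$. Consequently the entries of $\ell$ satisfy a nontrivial linear relation over $\mathbb Q$. But they are nonzero homogeneous polynomials with distinct weights $h-r_k$, which is impossible. ∎

Theorem 4 needs no dwell time. Its count is also close to optimal. For $u_j=\sum_{i=1}^n\lambda_i^j$ with distinct $\lambda_i>0$, any $n$ of the regressors (8) form a product of two nonsingular generalized Vandermonde matrices. Hence almost every input gives regressors in general position. By Theorems 3 and 4, the minimum number of samples for almost every input lies between $2n(S-1)+1$ and $q(2S-1)\le\frac43n(2S-1)$.

## 4 Concluding remarks

For almost every set of regressors, uniform PE is equivalent to the inequalities (6), and the minimum number of samples is $\min\{n(2S-1),Q(S)\}$. A linear number also suffices for FIR regressors.

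We have not determined whether the factor $4/3$ for FIR regressors can be removed, or whether special designs can improve on the generic minimum. The necessity statements concern uniform PE, so particular parameter values may be identifiable from fewer samples. Theorem 1 applies to any regressors, but we have not bounded $q$ for regressors that contain past outputs.

## References

[1] B. Mu, T. Chen, C. Cheng, E.-W. Bai. Identification of switched linear systems: persistence of excitation and numerical algorithms. arXiv:2112.02802. Journal version: Persistence of excitation for identifying switched linear systems, *Automatica* 137 (2022), 110142.

[2] R. Vidal. Recursive identification of switched ARX systems. *Automatica* 44 (2008).

[3] L. Bako. Identification of switched linear systems via sparse optimization. *Automatica* 47 (2011).

[4] L. Bako. Analysis of the least sum-of-minimums estimator for switched systems. arXiv:2009.04213.

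[5] C. Hennig. Identifiability of models for clusterwise linear regression. *J. Classification* 17 (2000).

[6] X. Yi, C. Caramanis, S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749.

[7] R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20 (2006).

[8] J. Unnikrishnan, S. Haghighatshoar, M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inform. Theory* 64 (2018).

[9] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.* 36 (1961).

[10] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* 36 (1961).

[11] W. Whiteley. The union of matroids and the rigidity of frameworks. *SIAM J. Discrete Math.* 1 (1988).

[12] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.* 4 (1989).

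[13] E. D. Bolker, B. Roth. When is a bipartite graph a rigid framework? *Pacific J. Math.* 90 (1980).

[14] Z. Guo, R. Li, C. Shangguan, I. Tamo, M. Wootters. Improved list-decodability of Reed–Solomon codes via tree packings. arXiv:2011.04453.

[15] J. Brakensiek, S. Gopi, V. Makam. Generic Reed–Solomon codes achieve list-decoding capacity. *Proc. STOC* (2023).

[16] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13 (1942).

[17] L. Lovász. Singular spaces of matrices and their application in combinatorics. *Bol. Soc. Brasil. Mat.* 20 (1989).
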